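\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}

\begin{document}
\title{Liquidity in Node-Constrained Credit Networks by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{credit network} carries payments over bilateral channels of limited capacity. Ramseyer, Goel and Mazi\`eres proved that such a network behaves exactly like a star if every agent's balance is confined to a centered window no wider than the edge expansion. They deduced that windows of a common width $r\geq 1$ give every pair of agents liquidity between $1-2/r$ and $1-1/(r+1)$. Here the windows have integer endpoints, transaction rates are symmetric, and the stationary distribution is unique.

We give a simpler, self-contained proof with the same hypotheses and constants. The original estimate establishes unimodality of a sequence of state counts by induction on the agents, and then applies Chebyshev's sum inequality. We replace both steps with one double count, based on the fact that a bankrupt agent's money is in the hands of the others. Separately, we correct an auxiliary bound of that paper for stars with unequal capacities.
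\end{abstract}

\keywords{Credit Networks, Liquidity, Edge Expansion}
\maketitle

\section{Introduction}

People who trade often would rather keep a running balance than settle after every purchase. Each balance needs a limit, set by trust or, in systems like Lightning \cite{lightning}, by a deposit. Strangers can then pay one another through a chain of intermediaries, provided that no balance along the chain has reached its limit. Deposits are costly, so a designer wants to know how often payments succeed for a given amount of capital. This probability is called \emph{liquidity}.

Dandekar et al.\ \cite{dggp} reduced the computation of liquidity under symmetric demand to counting network states, and Goel et al.\ \cite{gkrz} bounded average liquidity in terms of edge expansion. Ramseyer, Goel and Mazi\`eres \cite{rgm} then placed a limit on each agent's aggregate balance. Their main result (Theorem 4.4 and Corollary 4.5 of \cite{rgm}) says that centered limits no wider than the edge expansion turn any network into a star. For a common width $r$ and symmetric demand, every pair of agents then has failure probability at most $2/r$, within a constant factor of the $1/(r+1)$ that it would get from a private channel of capacity $r$.

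Later, Goel and Ramseyer \cite{gr} studied unconstrained continuous networks through volumes and projections, and Pickhardt \cite{pickhardt} used cuts to compare two-party and multi-party channels. The only earlier proof of the result above that we know is the one in \cite{rgm}.

In this paper, we simplify that proof. Most of its work goes into the star (Appendix C of \cite{rgm}). It counts the states of every partial star at every total balance, proves inductively that these counts are unimodal, and uses Chebyshev's sum inequality to bound a ratio of two weighted sums of them. Our argument looks at one star and one total, and needs no information about the shape of any distribution. It uses a single average: when the payer is bankrupt, the payee holds at least $r/2$ in expectation. This follows at once from symmetry and conservation of money.

Two ingredients are borrowed. Grouping the states that differ only at the payer and payee is already part of \cite{rgm}, and is the discrete form of the projection in \cite{gr}. Our reduction to the star uses the cut estimate of \cite{rgm}, arranged as in the standard path-reversal proof of Hakimi's orientation theorem \cite{hakimi,fg}. This arrangement also shows that every state of the star occurs in the network, which \cite{rgm} asserts without argument. We prove everything that we use.

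Sections 2 and 3 set up the model, and Section 4 states the result. Appendices \ref{app:star} and \ref{app:exp} complete its proof. Section 5 treats two auxiliary theorems of \cite{rgm} that this proof bypasses, one of which needs a correction.

\section{The Credit Network Model}

A credit network $G$ consists of a set $V$ of $n\geq2$ agents and an integer capacity $c(u,v)=c(v,u)\geq0$ for each pair of distinct agents. A \emph{configuration} splits each capacity into nonnegative integers, $c(u,v)=w(u,v)+w(v,u)$, where $w(u,v)$ is the amount that $u$ can send directly to $v$.

A \emph{route} is a directed path on whose arcs $w$ is positive. A unit payment along a route lowers $w$ by one on each of its arcs and raises $w$ by one on each reverse arc. Larger payments may be split among routes, and we regard them as sequences of unit payments.

\begin{definition}[Score]
The \emph{score} of $v$ is $S_v=\sum_u w(v,u)$, and its \emph{degree} is $d(v)=\sum_u c(v,u)$.
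\end{definition}

Write $e_v$ for the unit vector at $v$, and $f(A)$ for the sum of a vector $f$ over $A\subseteq V$. Every configuration has $S(V)=d(V)/2$. A payment from $u$ to $v$ turns $S$ into $S-e_u+e_v$, whichever route it takes.

\begin{definition}[Edge Expansion]
Let $\partial(A)$ be the total capacity between $A$ and $V\setminus A$. The \emph{edge expansion} $h(G)$ is the minimum of $\partial(A)/|A|$ over $0<|A|\leq n/2$.
\end{definition}

\section{Constrained Credit Networks}

\subsection{Node Constraints}

Give each agent an integer \emph{width} $r(v)\geq0$, and require that
\begin{equation}\label{eq:window}
\frac{d(v)-r(v)}2\leq S_v\leq\frac{d(v)+r(v)}2 .
\end{equation}
A payment \emph{succeeds} if it has a route and the resulting scores obey the constraints. Otherwise nothing changes. As in \cite[footnote 5]{rgm}, we take $r(v)\equiv d(v)\pmod 2$, so that the endpoints in \eqref{eq:window} are integers. It follows that $r(V)$ is even.

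Call $x_v=S_v-(d(v)-r(v))/2$ the \emph{holding} of $v$. The constraints say precisely that $x$ belongs to
\[
\Omega=\{x\in\mathbb Z^V: 0\leq x_v\leq r(v)\text{ for all }v,\ x(V)=r(V)/2\}.
\]
We refer to the elements of $\Omega$ as \emph{states}.

\subsection{Random Transactions}

At each step, an ordered pair $(u,v)$ of distinct agents is drawn with probability $\lambda_{uv}$, and $u$ attempts to pay $v$ one unit. We will see that the outcome depends only on the score vector, which therefore evolves as a Markov chain.

\begin{definition}[Liquidity]
The \emph{liquidity} from $u$ to $v\neq u$ is the stationary probability that a unit payment from $u$ to $v$ succeeds.
\end{definition}

Whenever we speak of liquidity, we make the two standing assumptions of \cite[Section 4]{rgm}: the rates are symmetric, $\lambda_{uv}=\lambda_{vu}$, and the stationary distribution is unique.

\section{Liquidity Analysis}

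\subsection{Star Graph}

Let $H$ be the star in which each $v\in V$ is joined to a new center by an edge of capacity $r(v)$. The center only relays payments, and its score is fixed at $r(V)/2$. A configuration of $H$ is determined by its leaf scores, and these range over exactly $\Omega$. A payment from $u$ to $v$ succeeds in state $x$ if and only if
\begin{equation}\label{eq:rule}
x-e_u+e_v\in\Omega,\quad\text{that is,}\quad x_u>0\text{ and }x_v<r(v).
\end{equation}
This move has probability $\lambda_{uv}$ and its reverse has probability $\lambda_{vu}$. The transition matrix is thus symmetric, and the stationary distribution is uniform on $\Omega$.\footnote{For positive widths, uniqueness holds whenever the pairs with positive rate form a connected graph on $V$. Any state leads to any other through payments from agents holding too much to agents holding too little. A successful payment $u\to v$ of rate zero can be split at an interior vertex $t$ of a shortest path in that graph: use $u\to t$ and then $t\to v$ if $x_t<r(t)$, and the opposite order otherwise. Repeated splitting leaves only payments of positive rate.}

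\begin{theorem}\label{thm:star}
Suppose that $r(v)=r\geq1$ for all $v$, with $nr$ even. For any $u\neq v$, the fraction of states of $H$ in which $u$ cannot pay $v$ lies between $1/(r+1)$ and $2/r$.
\end{theorem}

\begin{proof}See Appendix \ref{app:star}.\end{proof}

\subsection{Expander Graphs}

In a general network, a payment allowed by \eqref{eq:rule} might have no route. Expansion rules this out. The next two statements are Theorem 4.4 and Corollary 4.5 of \cite{rgm}.

\begin{theorem}\label{thm:exp}
Impose \eqref{eq:window} on a credit network $G$, with integers $0\leq r(v)\leq h(G)$ and $r(v)\equiv d(v)\pmod2$. Then $G$ is equivalent to $H$ in the following sense.
\begin{enumerate}
\item The holding vectors of the configurations obeying \eqref{eq:window} are exactly the states of $H$.
\item In any such configuration, a payment succeeds if and only if it succeeds in the corresponding state of $H$, and the results again correspond.
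\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose also that all widths equal $r\geq1$, for example $r=\lfloor h(G)\rfloor$. Under symmetric rates with a unique stationary distribution, every pair of agents has liquidity between $1-2/r$ and $1-1/(r+1)$.
\end{corollary}

\begin{proof}See Appendix \ref{app:exp} for both statements.\end{proof}

\section{Extensions}

Nothing in this section is used to prove the results above.

\subsection{Unequal Capacities}

Theorem 4.3 of \cite{rgm} allows a star to have arbitrary capacities $r(v)$, fixes the center's score at $\lfloor r(V)/2\rfloor$, and bounds the failure probability above by $4/(r(u)+r(v))$. In this generality the bound is false.

\begin{example}
Take two leaves with capacities $1$ and $9$. Their possible scores are $(0,5)$ and $(1,4)$, so a payment between them fails with probability $1/2>4/10$.
\end{example}

Corollary 4.5 of \cite{rgm} concerns equal widths and is unaffected. The following statement is a correct replacement. Unequal leaves are not interchangeable, so here we do use unimodality.

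\begin{theorem}\label{thm:unequal}
Consider a star with integer capacities $r(v)\geq0$ whose center has score fixed at $\lfloor r(V)/2\rfloor$. Under the standing assumptions, the liquidity $\ell$ from a leaf $u$ to another leaf $v$ satisfies
\[
\frac{r(u)}{r(u)+1}\cdot\frac{r(v)}{r(v)+1}\leq\ell\leq1-\frac1{\min\{r(u),r(v)\}+1}.
\]
\end{theorem}

\begin{proof}See Appendix \ref{app:unequal}.\end{proof}

This recovers the lower bound $2/(r(u)+r(v)+2)$ of \cite{rgm} on the failure probability, and their upper bound whenever $r(u)=r(v)$. It also removes the parity assumption from Corollary \ref{cor:main}. An agent whose degree has the wrong parity has effective width $r-1$, so liquidity is still at least $(1-1/r)^2\geq1-2/r$ and at most $1-1/(r+1)$.

\subsection{Arbitrary Predicates}

Two configurations are \emph{cycle-equivalent} if routing money around cycles turns one into the other. The classes of this relation are the states used in \cite{dggp,rgm}, and they correspond to score vectors. For completeness, we include the standard proof of this correspondence, together with Theorem 3.3 of \cite{rgm}, which follows from it.

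\begin{theorem}\label{thm:pred}
Constrain a credit network by any predicate that is constant on cycle-equivalence classes.
\begin{enumerate}
\item The class resulting from a payment does not depend on the route.
\item Two mutually reachable classes admit the same sequences of successful payments if and only if they are equal.
\item Under symmetric rates, the stationary distribution on the classes that the chain can reach from a valid start is uniform.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix \ref{app:pred}.\end{proof}

\section{Conclusion}

The tradeoff found in \cite{rgm} has two elementary causes. Centered windows no wider than the edge expansion guarantee a route for every payment that they permit. When the windows are equal and demand is symmetric, the agents are interchangeable, and conservation of money keeps the failure probability at most $2/r$.

\section*{Appendix}
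\appendix

\section{Proof of Theorem \ref{thm:star}}
\label{app:star}

\begin{proof}
Let $N=|\Omega|$, let $F$ count the states in which $u$ cannot pay $v$, and let $B$ count those with $x_u=0$. The set $\Omega$ is preserved by permuting coordinates and by the reflection that replaces every $x_a$ with $r-x_a$. So $B$ also counts the states with $x_v=r$, and \eqref{eq:rule} gives $F\leq2B$.

Call a maximal set of states that agree outside $\{u,v\}$ a \emph{$uv$-line}. Along a line, $x_u$ runs through an interval of at most $r+1$ integers, and the payment fails exactly at the smallest. There are therefore $F$ lines, for this pair and by symmetry for any other. In particular $N\leq(r+1)F$, which is the lower bound. If $n=2$, then $F/N=1/(r+1)$ and we are done. Otherwise, fix a third agent $t$.

Let $L$ be the number of states with $x_u+x_v\leq r$. We count them in two ways.

First, each arises uniquely from a state $y$ with $y_u=0$ by moving one of the amounts $0,1,\dots,y_v$ from $v$ to $u$. In these $B$ states $y$, the other $n-1$ agents share all $nr/2$ units. By symmetry, the average of $y_v$ is $nr/(2(n-1))\geq r/2$. Hence
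\[
L\geq(r/2+1)B.
\]

Second, by reflection, there are also $L$ states with $x_u+x_v\geq r$. The two families cover $\Omega$ and overlap where $x_u+x_v=r$. Each of the $F$ $vt$-lines has at most one state in the overlap, since $x_u$ is constant along it and $x_v$ takes each value at most once. Hence
\[
2L\leq N+F.
\]

Altogether, $N+F\geq2L\geq(r/2+1)\,2B\geq(r/2+1)F$. Subtracting $F$ gives $F/N\leq2/r$.
\end{proof}

\section{Proof of Theorem \ref{thm:exp} and Corollary \ref{cor:main}}
\label{app:exp}

\begin{proof}
Take any configuration, whether or not it obeys \eqref{eq:window}, and let $x$ be its holding vector. Let $y\in\Omega$. We claim that \emph{if $x_u>y_u$, then there is a route from $u$ to some $v$ with $x_v<y_v$.}

Let $A$ consist of $u$ and all agents to which it has a route. Sum the identity $2x_a-r(a)=\sum_b(w(a,b)-w(b,a))$ over $a\in A$. Terms inside $A$ cancel and $w$ vanishes on arcs leaving $A$, so
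\[
2x(A)-r(A)=-\partial(A).
\]
The numbers $2y_a-r(a)$ have absolute value at most $h(G)$ and sum to zero over $V$. Summing them over the smaller of $A$ and $V\setminus A$ shows that
\[
2y(A)-r(A)\geq-h(G)\min\{|A|,|V\setminus A|\}\geq-\partial(A).
\]
Thus $y(A)\geq x(A)$. Since $y_u<x_u$, some $v\in A$ has $y_v>x_v$, as claimed.

For (1), start from any configuration. As long as $x\neq y$, the equality $x(V)=y(V)$ provides a $u$ with $x_u>y_u$, and paying along the route from the claim lowers $\sum_a|x_a-y_a|$ by two. So every $y\in\Omega$ is the holding vector of a configuration. By definition, a configuration obeys \eqref{eq:window} exactly when its holding vector is in $\Omega$.

For (2), let $x\in\Omega$ and $y=x-e_u+e_v$. If $y\notin\Omega$, the payment from $u$ to $v$ fails in both networks. If $y\in\Omega$, the claim supplies a route from $u$ to $v$, because $v$ is the only agent with $x_v<y_v$. Both networks then move to $y$.

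The holdings in $G$ therefore follow the same Markov chain as the states of $H$, whose stationary distribution is uniform. Theorem \ref{thm:star} now gives the corollary.
\end{proof}

\section{Proof of Theorem \ref{thm:unequal}}
\label{app:unequal}

\begin{proof}
The states are the integer vectors with $0\leq x\leq r$ and $x(V)=\lceil r(V)/2\rceil$. As before, the stationary distribution is uniform. Each $uv$-line has one failing state and at most $\min\{r(u),r(v)\}+1$ states, which gives the upper bound. For the lower bound we may assume that $r(u),r(v)\geq1$.

Let $N_r(k)$ count the integer vectors with $0\leq x\leq r$ and sum $k$. If $g$ is the same count with leaf $u$ omitted, then
\begin{equation}\label{eq:sum}
N_r(k)=g(k)+g(k-1)+\dots+g(k-r(u)).
\end{equation}
It is classical \cite{btk} that $N_r$ is symmetric about $r(V)/2$ and nondecreasing up to that point. Symmetry comes from $x\mapsto r-x$. Monotonicity is trivial with no leaves and follows by induction: for $k\leq r(V)/2$,
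\[
N_r(k)-N_r(k-1)=g(k)-g(k-r(u)-1)\geq0,
\]
since $k$ is at least as close as $k-r(u)-1$ to the center $(r(V)-r(u))/2$ of $g$.

The number of states is therefore $W(r)=\max_kN_r(k)$. Subtracting $e_u$ maps the successful states bijectively to the states for capacities $r-e_u-e_v$, so
\[
\ell=W(r-e_u-e_v)/W(r).
\]
Take a maximizing $k$ in \eqref{eq:sum}. Since $g$ is unimodal, one of the two end terms is a smallest term. Deleting it keeps at least a fraction $r(u)/(r(u)+1)$ of the sum and leaves a value of $N_{r-e_u}$. Thus $W(r-e_u)\geq\frac{r(u)}{r(u)+1}W(r)$. The same step at $v$, applied to $r-e_u$, completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:pred}}
\label{app:pred}

\begin{proof}
Given configurations $w,w'$ with scores $S,S'$, draw $w(a,b)-w'(a,b)$ arcs from $a$ to $b$ whenever this number is positive. Sending a unit along every arc turns $w$ into $w'$, and outdegree minus indegree at $a$ equals $S_a-S'_a$. If $S'=S$, the arcs decompose into cycles. Since routing around a cycle preserves scores, classes correspond to score vectors. If $S'=S-e_u+e_v$, the arcs contain a route from $u$ to $v$.

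A payment from $u$ to $v$ thus succeeds exactly when $S-e_u+e_v$ is the score vector of a valid configuration, and it leads to that vector. This proves (1) and the ``if'' direction of (2). Payments are reversible, so symmetric rates give a transition matrix that is symmetric and irreducible on the reachable classes. This proves (3).

Finally, mutually reachable $S$ and $S'$ lead to the same finite set $R$ of score vectors. If they admit the same sequences of payments, then $R-S=R-S'$. Comparing the averages of these two sets gives $S=S'$.
\end{proof}

\end{document}
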